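\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Linear Approximation to the $\chi^2$ Kernel with Asymptotically Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many features are needed to approximate the $\chi^2$ kernel by an inner product, with error at most $\epsilon$ on all pairs of histograms with $d$ bins. With $L=\log(1/\epsilon)$, the answer is
\[
\frac{d}{\pi^2}\Big(L^2-\tfrac12\max\{L-\log d,\,0\}^2\Big)+O(dL\log L),
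\]
uniformly over $d\ge2$. The upper bound comes from explicit rational features, obtained by folding the series of Li, Lebanon and Sminchisescu so that distant scales share a coordinate. The lower bound holds for all feature maps, including those that mix the bins, are discontinuous, or treat the two arguments differently. It follows that the best error with $N$ features per bin is $e^{-\gamma}$ up to a power of $N$, for an explicit exponent $\gamma$ that decreases from about $\pi\sqrt{2N}$ to $\pi\sqrt N$ as $d$ grows. The same formulas hold for the Jensen--Shannon kernel, and they give the optimal dimension for additive-error Euclidean embeddings of both divergences.
\end{abstract}

\section{Introduction}
Images and documents are often described by histograms, that is, by points of the simplex $\Delta_d=\{\bfx\in[0,1]^d:\sum_i x_i=1\}$. A standard similarity between two such descriptors is the $\chi^2$ kernel
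\[
K(\bfx,\bfy)=\sum_{i=1}^d k(x_i,y_i),\qquad k(x,y)=\frac{2xy}{x+y},\qquad k(0,0)=0 .
\]
On a large training set one replaces $K$ by an inner product $\Phi(\bfx)^\top\Phi(\bfy)$ and runs a linear method. Time and memory are then governed by the dimension of $\Phi$.

Two kinds of construction are in use, and both expand each bin into $N$ features. The first discretizes a Fourier representation of $k$ \cite{VZ,Chum}. The second truncates an analytical series. Li, Lebanon and Sminchisescu \cite{LLS} give two such series. For their Chebyshev series they state an error bound $C/N$ on $\Delta_d$ (their Theorem~1). Their direct series converges geometrically at each fixed pair of inputs, with a ratio that depends on the inputs. These results leave open what the best uniform rate is, how it depends on $d$, and whether one gains by encoding the bins jointly.

We answer these questions. For $L>0$ and $a\ge0$ put
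\begin{equation}\label{eq:A}
A(L,a)=\frac1{\pi^2}\Big(L^2-\tfrac12(L-a)_+^2\Big),\qquad u_+=\max\{u,0\}.
\end{equation}
Theorem~\ref{thm:upper} gives a map with uniform error $e^{-L}$ that uses $A(L,\log d)+O(L\log L)$ features per bin. The construction orders the terms of the direct series in layers of decreasing size, and then adds together terms of one layer that are concentrated at very different scales. We call this step folding. Without it, the length of the direct series must grow with $d$, however its parameters are chosen.

Theorem~\ref{thm:lower} shows that every map with this error has dimension at least $d\,(A(L,\log d)-O(L\log L))$. Only a few bins of a histogram can be large, so one might hope to compress the features of large bins by sketching across bins. The theorem says that neither this nor any other joint encoding changes the leading term.

Section~2 reviews earlier work and Section~3 collects basic facts about the kernel. Section~4 presents the folded approximation, and Section~5 proves the lower bound. Section~6 derives the optimal convergence rate and compares it with the two series of \cite{LLS}. Section~7 treats the Jensen--Shannon kernel, and Section~8 concludes.

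\section{Related Work}
Vedaldi and Zisserman \cite{VZ} write $k(x,y)=\sqrt{xy}\,\sech(\frac12\log\frac xy)$, make the second factor periodic in $\log(x/y)$, and truncate its Fourier series. Their error does not depend on $d$. For a period $T$ it has a truncation part of order $e^{-\pi^2N/T}$ and a periodization part of order $e^{-T/2}$. Balancing the two gives the exponent $\pi\sqrt{N/2}$, or about $2L^2/\pi^2$ features per bin. This is between two and four times \eqref{eq:A}. Chum \cite{Chum} obtains more compact maps numerically by linear programming. Abdullah et al.\ \cite{AKMVV} embed the $\chi^2$ and Jensen--Shannon divergences into squared Euclidean distance with additive error $\epsilon$, in dimension $O(d^2\epsilon^{-1}\log(d/\epsilon))$. Any of these maps can be followed by random Fourier features \cite{RR} to approximate the exponential $\chi^2$ kernel \cite{VVZJ}.

For a single bin, $k$ is a rescaling of the Cauchy kernel $1/(x+y)$, whose low-rank approximation is well studied. Upper bounds come from Zolotarev numbers \cite{BT,Webb}, and Oseledets \cite{Oseledets} proved asymptotically sharp lower bounds. Root-exponential convergence near a singularity goes back to Newman \cite{Newman}. The benefit of nodes whose density tapers linearly on a logarithmic scale is explained in \cite{TNW}, and our test values in Section~5 follow that pattern. The two extreme exponents in our result are familiar from problems in one variable: $\pi\sqrt{2N}$ from rational approximation of $\sqrt x$ (see \cite{TNW}), and $\pi\sqrt N$ from optimal quadrature of bounded analytic functions \cite{Andersson}. To our knowledge, the dependence on $d$, the map that attains it, and the matching lower bound for arbitrary maps on $\Delta_d$ are new.

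Several tools are borrowed. The series we fold is that of \cite{LLS}. Letting features share a coordinate is the idea behind feature hashing \cite{hashing}, and periodization in \cite{VZ} has a similar effect. Here the period changes from layer to layer. The ordering of the layers uses the van der Corput sequence, as in the theory of Leja points on the disk \cite{CalviPhung}. Lemma~\ref{lem:BU} is a version of the topological argument for the nonlinear widths of a cube \cite{Stesin}. The Borsuk--Ulam theorem is also applied to families of distributions in \cite{BHKR}, in the setting of sign-rank.

\section{The $\chi^2$ Kernel and its Relationship with Rational Products}
Logarithms are natural and $a=\log d$ from now on. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. In particular they never depend on $d$. The function \eqref{eq:A} has two integral forms, valid for all $b\ge0$:
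\begin{equation}\label{eq:Aint}
\pi^2A(L,b)=\int_0^L\min\{2\ell,\ell+b\}\,d\ell=\int_{-\infty}^b(L-|z|)_+\,dz .
\end{equation}
The first will count features and the second will count test values. We also have
\begin{equation}\label{eq:Alip}
L\le\pi^2\,\partial_LA\le2L,\qquad 0\le\pi^2\,\partial_bA\le L .
\end{equation}

The direct series of \cite{LLS} rests on the identity
\begin{equation}\label{eq:step}
k(x,y)=\frac{k(x,\xi)\,k(\xi,y)}{\xi}+\frac{x-\xi}{x+\xi}\,\frac{y-\xi}{y+\xi}\,k(x,y),\qquad \xi>0,
\end{equation}
which follows from $(x+\xi)(y+\xi)-(x-\xi)(y-\xi)=2\xi(x+y)$. For a finite list $S=(\xi_1,\dots,\xi_n)$ of positive parameters, let $B_S(x)=\prod_{\xi\in S}\frac{x-\xi}{x+\xi}$. Iterating \eqref{eq:step} gives
\begin{equation}\label{eq:series}
k(x,y)=\sum_{q=1}^n c_q(x)c_q(y)+B_S(x)B_S(y)k(x,y),\qquad
c_q(x)=\frac{2\sqrt{\xi_q}\,x}{x+\xi_q}\prod_{p<q}\frac{x-\xi_p}{x+\xi_p}.
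\end{equation}
This is a Gram--Schmidt expansion. Indeed $k(x,y)=\langle h(x),h(y)\rangle$, where $h(x)\in L^2(0,\infty)$ is the function $\tau\mapsto\sqrt2\,xe^{-x\tau}$, and we have the following form of Cauchy's determinant formula.

\begin{lemma}\label{lem:dist}
For every finite set $S\subset(0,1]$, \ $\dist(h(x),\spn h(S))^2=xB_S(x)^2$.
\end{lemma}
\begin{proof}
Let $r(x)$ be the component of $h(x)$ orthogonal to $h(S)$. We show by induction on $|S|$ that $\langle r(x),r(y)\rangle=B_S(x)B_S(y)k(x,y)$. Adding a point $\xi\notin S$ subtracts from this inner product the quantity
\[
\frac{\langle r(x),r(\xi)\rangle\langle r(\xi),r(y)\rangle}{\|r(\xi)\|^2}=B_S(x)B_S(y)\frac{k(x,\xi)k(\xi,y)}{\xi},
\]
so \eqref{eq:step} completes the induction. Now take $y=x$.
\end{proof}

In the variables $x=e^s$ and $\xi=e^z$, the factors in \eqref{eq:series} become
\begin{equation}\label{eq:logvar}
\frac{2\sqrt\xi\,x}{x+\xi}=\sqrt x\,\sech\frac{s-z}2,\qquad
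\Big|\frac{x-\xi}{x+\xi}\Big|=e^{-g(s-z)},
\end{equation}
where
\begin{equation}\label{eq:g}
g(u)=-\log\Big|\tanh\frac u2\Big|=2\sum_{q=1,3,5,\dots}\frac{e^{-q|u|}}q .
\end{equation}
The function $g$ is positive, even and decreasing in $|u|$, and $g(u)\le3e^{-|u|}$ for $|u|\ge1$. Termwise integration gives
\begin{equation}\label{eq:gint}
\int_\R g(u)\,du=4\sum_{q\text{ odd}}q^{-2}=\frac{\pi^2}2,\qquad
\int_\R|u|\,g(u)\,du=4\sum_{q\text{ odd}}q^{-3}\le\frac{\pi^2}2 .
\end{equation}
Finally, for every integer $n\ge1$ and every real $u$,
\begin{equation}\label{eq:grid}
\sum_{j\in\Z}g(u+j/n)\ge\frac{\pi^2n}2-\log2-2^{-n}.
\end{equation}
This last estimate is derived in the Appendix.

\section{The Folded Approximation}
Fix a real number $\Lambda\ge10$, which will be slightly larger than $\log(1/\epsilon)$. Set
\[
M=\lceil\Lambda/\pi^2\rceil,\qquad R=\log\Lambda+2,\qquad I=\Z\cap[-a-2\Lambda-R,\ R].
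\]
Note that $M\le\Lambda/4$. Let $\theta_0,\theta_1,\ldots=0,\frac12,\frac14,\frac34,\ldots$ be the van der Corput sequence: if $m=\sum_r\beta_r2^r$ in binary, then $\theta_m=\sum_r\beta_r2^{-r-1}$. For $0\le m<M$, \emph{layer $m$} consists of the parameters
\[
\xi_{m,j}=e^{j+\theta_m},\qquad j\in I .
\]
List the parameters layer by layer, with $j$ increasing in each layer, and let $c_{m,j}$ be the resulting terms of \eqref{eq:series}.

We will see that layer $m$ contributes about $e^{-\pi^2m}$ to the kernel. It is therefore needed only to relative accuracy $e^{-\ell_m}$, where
\[
\ell_m=\Lambda-\pi^2m>0 .
\]
This permits two savings. Terms whose parameter is below about $e^{-\ell_m}/d$ can be dropped, and terms whose indices differ by at least $2\ell_m$ can share a coordinate. Accordingly, put
\[
I_m=\{j\in I: j\ge-a-\ell_m\},\qquad p_m=\lceil2\ell_m\rceil,
\]
and define one feature for each layer $m$ and each residue class $r$ modulo $p_m$ that meets $I_m$:
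\begin{equation}\label{eq:fold}
\phi_{m,r}(x)=\sum_{j\in I_m,\ j\equiv r\ (\mathrm{mod}\ p_m)}c_{m,j}(x).
\end{equation}
Let $\phi(x)\in\R^N$ be the vector of these features. They are rational functions, and $\phi(0)=0$, so sparse histograms have sparse images. Algorithm~\ref{alg:fold} evaluates $\phi(x)$ in $O(\Lambda(\Lambda+\log d))$ arithmetic operations once the parameters are tabulated.

\begin{algorithm}[h]
\caption{Folded features of one bin value $x\in[0,1]$.}\label{alg:fold}
\begin{algorithmic}[1]
\STATE Set $B\leftarrow1$ and $\phi\leftarrow\mathbf 0$.
\FOR{$m=0,\dots,M-1$}
\FOR{$j\in I$ in increasing order}
\STATE If $j\in I_m$, add $2B\sqrt{\xi_{m,j}}\,x/(x+\xi_{m,j})$ to $\phi_{m,\,j\bmod p_m}$.
\STATE $B\leftarrow B\,(x-\xi_{m,j})/(x+\xi_{m,j})$.
\ENDFOR
\ENDFOR
\STATE Return $\phi$.
\end{algorithmic}
\end{algorithm}

Layer $m$ supplies $\min\{p_m,|I_m|\}\le\min\{2\ell_m,\ell_m+a\}+R+1$ features. The function $\min\{2\ell,\ell+a\}$ is increasing, so for $m\ge1$ its value at $\ell_m$ is at most its mean over $[\ell_m,\ell_{m-1}]$, an interval of length $\pi^2$. By \eqref{eq:Aint},
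\begin{equation}\label{eq:count}
N\le A(\Lambda,a)+2\Lambda+M(R+1)=A(\Lambda,a)+O(\Lambda\log\Lambda).
\end{equation}

\subsection{Convergence Rate of the Folded Approximation}
Write $B_m$ for the product $B_S$ over layers $0,\dots,m-1$, and let $x_0=e^{-2\Lambda}/d$.

\begin{lemma}\label{lem:layers}
For $0\le m\le M$ and $x_0\le x\le1$, \ $|B_m(x)|\le e^2(m+1)\,e^{-\pi^2m/2}$.
\end{lemma}
\begin{proof}
Let $s=\log x\in[-a-2\Lambda,0]$. Write $m=n_1+\dots+n_w$ as a sum of distinct powers of two in decreasing order, so that $2^w\le m+1$. Cut $\{0,\dots,m-1\}$ into consecutive blocks of lengths $n_1,\dots,n_w$. A block of length $n$ starts at a multiple of $n$. Hence the points $j+\theta_{m'}$, with $j\in\Z$ and $m'$ in the block, form a translate of $\frac1n\Z$. Applying \eqref{eq:grid} to each block gives
\[
\sum_{m'<m}\ \sum_{j\in\Z}g(s-j-\theta_{m'})\ge\frac{\pi^2m}2-\log(m+1)-1 .
\]
If $j\notin I$, then $|s-j-\theta_{m'}|\ge R-1\ge1$. Such terms total at most $6e^{1-R}/(1-e^{-1})\le4/\Lambda$ in each layer, and hence at most $1$ in all. By \eqref{eq:logvar}, the remaining terms sum to $-\log|B_m(x)|$.
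\end{proof}

The next lemma bounds the error in one bin by a weight whose sum over the bins is $3$.

\begin{lemma}\label{lem:scalar}
For all $x,y\in[0,1]$,
\[
|k(x,y)-\phi(x)^\top\phi(y)|\le C\Lambda^4e^{-\Lambda}\,(x+y+1/d).
\]
\end{lemma}
\begin{proof}
The left side vanishes if $xy=0$, so let $x=e^s$ and $y=e^t$. By \eqref{eq:logvar} and $\sech(u/2)\le2e^{-|u|/2}$,
\begin{equation}\label{eq:local}
|c_{m,j}(x)|\le4\sqrt x\,|B_m(x)|\,e^{-|s-j|/2}.
\end{equation}
Since $|B_m|\le1$, this gives $\|\phi(x)\|^2\le\sum_m(\sum_j|c_{m,j}(x)|)^2\le C\Lambda x$. Also $k(x,y)\le\sqrt{xy}$. If $x<x_0$, the error is therefore at most
\[
C\Lambda\sqrt{xy}\le C\Lambda e^{-\Lambda}\sqrt{y/d}\le C\Lambda e^{-\Lambda}(y+1/d).
\]
The case $y<x_0$ is symmetric, so we assume $x,y\ge x_0$. By \eqref{eq:series} and \eqref{eq:fold},
\[
k(x,y)-\phi(x)^\top\phi(y)=B_M(x)B_M(y)k(x,y)+\sum_{m<M}(P_m-F_m),
\]
where
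\[
P_m=\sum_{j\in I\setminus I_m}c_{m,j}(x)c_{m,j}(y),\qquad
F_m=\sum_{\substack{j,j'\in I_m,\ j\ne j'\\ j\equiv j'\ (\mathrm{mod}\ p_m)}}c_{m,j}(x)c_{m,j'}(y).
\]
By Lemma~\ref{lem:layers}, the term containing $B_M$ has modulus at most $C\Lambda^2e^{-\Lambda}(x+y)$.

\emph{Dropped terms.} We have $\sqrt x\,e^{-|s-j|/2}\le e^{j/2}$, and likewise for $y$. So \eqref{eq:local} and Lemma~\ref{lem:layers} give
\[
|P_m|\le C\Lambda^2e^{-\pi^2m}\sum_{j<-a-\ell_m}e^j\le C\Lambda^2e^{-\Lambda}/d .
\]

\emph{Folded terms.} Write $j'=j+qp_m$ and $\sqrt{xy}=\max\{x,y\}\,e^{-|s-t|/2}$. Then
\[
|F_m|\le C\Lambda^2e^{-\pi^2m}\max\{x,y\}\sum_{q\ne0}\sigma_q,\qquad
\sigma_q=e^{-|s-t|/2}\sum_{j\in\Z}e^{-|s-j|/2-|t-qp_m-j|/2}.
\]
Let $w=|s-t+qp_m|$. At most $w+1$ integers lie between $s$ and $t-qp_m$, and each contributes $e^{-w/2}$ to the sum over $j$. The other integers contribute two geometric series, with total at most $Ce^{-w/2}$. Thus $\sigma_q\le C(2+v)e^{-v/2}$, where $v=|s-t|+w\ge|q|p_m$. The function $(2+v)e^{-v/2}$ decreases on $[0,\infty)$, and $p_m\ge1$, so
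\[
\sum_{q\neq0}\sigma_q\le Cp_me^{-p_m/2}\le C\Lambda e^{-\ell_m}.
\]
Hence $|F_m|\le C\Lambda^3e^{-\Lambda}(x+y)$. Summing over the $M\le\Lambda$ layers proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $0<\epsilon\le1/10$ and $L=\log(1/\epsilon)$. For a suitable $\Lambda$, the map $\phi$ has
\[
N\le A(L,\log d)+CL\log L
\]
coordinates, and $\Phi(\bfx)=(\phi(x_1),\dots,\phi(x_d))\in\R^{dN}$ satisfies $|K(\bfx,\bfy)-\Phi(\bfx)^\top\Phi(\bfy)|\le\epsilon$ for all $\bfx,\bfy\in\Delta_d$.
\end{theorem}
\begin{proof}
Summing Lemma~\ref{lem:scalar} over the bins bounds the error by $3C\Lambda^4e^{-\Lambda}$. This is at most $\epsilon$ for $\Lambda=L+4\log L+C_0$, where $C_0\ge10$ is a large absolute constant. The bound on $N$ follows from \eqref{eq:count} and \eqref{eq:Alip}.
\end{proof}

\section{A Lower Bound for Arbitrary Feature Maps}
We now allow any approximation of the form $\Phi(\bfx)^\top\Psi(\bfy)$. The argument uses only three properties of $k$. It is an inner product $\langle h(x),h(y)\rangle$, we have $h(0)=0$, and
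\begin{equation}\label{eq:sep}
\dist(h(x),\spn h(S))^2\ge\frac{xB_S(x)^2}{3(|S|+1)^2}\qquad\text{for } x\in(0,1]\text{ and finite }S\subset(0,1].
\end{equation}
Inequality \eqref{eq:sep} is weaker than Lemma~\ref{lem:dist}. We use this form because it also holds for the Jensen--Shannon kernel.

Recall that if $G$ is the Gram matrix of independent vectors, then $1/(G^{-1})_{jj}$ is the squared distance from the $j$th vector to the span of the others. Suppose that all these squared distances are at least $\delta>0$. Then $G^{-1}$ exists and is positive definite, and so
\begin{equation}\label{eq:inverse}
|(G^{-1})_{jj'}|\le1/\delta\qquad\text{for all }j,j'.
\end{equation}

We first choose many bin values that are well separated in the sense of \eqref{eq:sep}.

\begin{lemma}\label{lem:nodes}
Let $\Lambda>0$, $b\ge0$ and $n=\lfloor A(\Lambda,b)\rfloor+1$. There are points $z_1<\dots<z_n\le b$ such that
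\[
\prod_{j'\ne j}\tanh^2\frac{z_j-z_{j'}}2\ge e^{|z_j|-\Lambda-1}\qquad(1\le j\le n).
\]
\end{lemma}
\begin{proof}
Let $\rho(z)=(\Lambda-|z|)_+/\pi^2$. By \eqref{eq:Aint}, we can choose $z_j\in[-\Lambda,\min\{b,\Lambda\}]$ with $\int_{-\Lambda}^{z_j}\rho=j-1$. Fix $j$. To each $j'\neq j$ assign the interval between $z_{j'}$ and its neighbor in the direction of $z_j$. These intervals have disjoint interiors and $\rho$-mass one. On the interval assigned to $j'$ we have $g(z-z_j)\ge g(z_{j'}-z_j)$. Therefore, by \eqref{eq:gint},
\[
\sum_{j'\ne j}g(z_{j'}-z_j)\le\int_\R g(u)\rho(z_j+u)\,du
\le\int_\R g(u)\Big(\rho(z_j)+\frac{|u|}{\pi^2}\Big)du\le\frac{\Lambda-|z_j|+1}2 .
\]
Multiply by $-2$ and exponentiate.
\end{proof}

To add up the contributions of the bins we use the Borsuk--Ulam theorem, which states that a continuous odd map from the sphere $\mathbb S^D\subset\R^{D+1}$ to $\R^D$ has a zero.

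\begin{lemma}\label{lem:BU}
Let $D<Q$ and let $F:[-1,1]^Q\to\R^D$ be continuous and odd. Then $F$ vanishes at some point with at least $Q-D$ coordinates equal to $\pm1$.
\end{lemma}
\begin{proof}
View $\mathbb S^D$ as the unit sphere of the space of real polynomials of degree at most $D$. For $P\in\mathbb S^D$, let $\sigma(P)$ be the $(Q-D)$th largest of $|P(1)|,\dots,|P(Q)|$. This function is continuous and even. It is positive because $P$ has at most $D$ roots. Let $V(P)$ be the vector $(P(1),\dots,P(Q))/\sigma(P)$ with each entry clipped to $[-1,1]$. Then $V$ is continuous and odd, and $V(P)$ has at least $Q-D$ entries $\pm1$. Apply the Borsuk--Ulam theorem to $F\circ V$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\epsilon\le1/10$ and $L=\log(1/\epsilon)$. Let $\Phi,\Psi:\Delta_d\to\R^D$ be arbitrary maps with $|K(\bfx,\bfy)-\Phi(\bfx)^\top\Psi(\bfy)|\le\epsilon$ for all $\bfx,\bfy\in\Delta_d$. Then
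\[
D\ge d\,\big(A(L,\log d)-CL\log L\big).
\]
\end{theorem}
\begin{proof}
Since $A\le L^2/\pi^2$, the claim is trivial for bounded $L$ once $C$ is large. So we assume that $L$ exceeds a large absolute constant, and put $\Lambda=L-20\log L>0$. Then $\epsilon e^\Lambda=L^{-20}$, and the number $n$ in Lemma~\ref{lem:nodes} is at most $L^2$.

\medskip
\emph{Case 1: $d>L$.} Apply Lemma~\ref{lem:nodes} with $b=a$, and put $\xi_j=e^{z_j}/d\le1$. Call bins $1,\dots,d-2$ the test bins. For each $j$, divide the test bins into $T_j$ blocks, some possibly empty, with at most $1/\xi_j$ bins in each. We can take
\[
T_j=\Big\lceil\frac d{\lfloor1/\xi_j\rfloor}\Big\rceil\le2d\xi_j+1\le3e^{(z_j)_+}.
\]
Let $G$ be the Gram matrix of the vectors $v_j=h(\xi_j)/T_j$. By \eqref{eq:sep} and Lemma~\ref{lem:nodes}, the squared distance from $v_j$ to the span of the others is at least
\[
\frac{e^{z_j}}d\cdot\frac{e^{|z_j|-\Lambda-1}}{3n^2}\cdot\frac1{9e^{2(z_j)_+}}=\frac{e^{-\Lambda-1}}{27n^2d}=:\delta ,
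\]
where we used $z+|z|=2z_+$.

Given a matrix $U\in[-1,1]^{(d-2)\times n}$, fill the test bins at random as follows. Choose $j\in\{1,\dots,n\}$ uniformly, and then one of its $T_j$ blocks uniformly. Give each bin $i$ of that block, independently, the value $\xi_j$ with probability $(1+U_{ij})/2$. All remaining test bins get the value $0$. The mass used is at most one. Let $\mu_U$ be the law of the histogram obtained by putting the rest of the mass in bin $d-1$. Let $\nu_U$ be the law obtained by putting it in bin $d$. These laws are supported on a finite set that does not depend on $U$, and their weights are polynomials in $U$.

The signed measures $\tilde\mu_U=\mu_U-\mu_{-U}$ and $\tilde\nu_U=\nu_U-\nu_{-U}$ have total variation at most $2$. Under $\mu_U$ or $\nu_U$, a test bin $i$ takes the value $\xi_j$ with probability $(1+U_{ij})/(2nT_j)$. Hence
\[
\int h(x_i)\,d\tilde\mu_U(\bfx)=\int h(y_i)\,d\tilde\nu_U(\bfy)=\frac1n\sum_{j=1}^nU_{ij}v_j .
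\]
We have $x_d=0$ on the support of $\tilde\mu_U$ and $y_{d-1}=0$ on the support of $\tilde\nu_V$, so the last two bins contribute nothing to $K(\bfx,\bfy)$. Thus, for all $U$ and $V$,
\begin{equation}\label{eq:pairing}
\iint K\,d\tilde\mu_U\,d\tilde\nu_V=n^{-2}\tr(UGV^\top).
\end{equation}

Let $Q=(d-2)n$ and suppose $D<Q$. The map $V\mapsto\int\Psi\,d\tilde\nu_V$ is continuous and odd, whatever $\Psi$ is. Lemma~\ref{lem:BU} gives a matrix $V$ with
\[
\int\Psi\,d\tilde\nu_V=0,\qquad \tr(VV^\top)\ge Q-D .
\]
Take $U=(\delta/n)VG^{-1}$, whose entries lie in $[-1,1]$ by \eqref{eq:inverse}. The double integral of $\Phi^\top\Psi$ is zero, so the left side of \eqref{eq:pairing} is at most $4\epsilon$. The right side is at least $\delta n^{-3}(Q-D)$. Therefore
\[
Q-D\le\frac{4n^3\epsilon}\delta=108e\,n^5d\,L^{-20}\le d .
\]
This also holds trivially if $D\ge Q$. Hence $D\ge dn-2n-d\ge dA(\Lambda,a)-2L^2-d$. Since $L^2<dL$, the claim follows from \eqref{eq:Alip}.

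\medskip
\emph{Case 2: $2\le d\le L$.} Here we cannot afford to give up two bins, but we can afford powers of $d$ in the error. Apply Lemma~\ref{lem:nodes} with $b=0$, and put
\[
\xi_j=\frac{e^{z_j}}{4nd},\qquad \eta_j=\frac{1-\xi_j}{d-1}\in[1/d,1].
\]
Let $\bfx^{i,j}$ be the histogram with $\xi_j$ in bin $i$ and $\eta_j$ in every other bin. The matrix $G$ of values of $K$ on these $dn$ histograms is the Gram matrix of the vectors $H(\bfx^{i,j})$, where $H(\bfx)=(h(x_1),\dots,h(x_d))$.

Fix $i$ and $j$. In bin $i$, each of the other $dn-1$ histograms takes a value in the set
\[
S=\{\xi_{j'}:j'\ne j\}\cup\{\eta_1,\dots,\eta_n\},\qquad |S|=2n-1 .
\]
Since $\xi_j/\eta_{j'}\le1/(4n)$, the $\eta$'s contribute a factor of at least $(1-\frac1{2n})^n\ge\frac12$ to $|B_S(\xi_j)|$. Now apply \eqref{eq:sep} and Lemma~\ref{lem:nodes} in the $i$th component, recalling that $z_j\le0$. The squared distance from $H(\bfx^{i,j})$ to the span of the other vectors is at least
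\[
\frac{e^{z_j}}{4nd}\cdot\frac{e^{|z_j|-\Lambda-1}}4\cdot\frac1{12n^2}=\frac{e^{-\Lambda-1}}{192n^3d}=:\delta' .
\]
By \eqref{eq:inverse}, the least eigenvalue of $G$ is at least $1/\tr G^{-1}\ge\delta'/(dn)$. The matrix of values of $\Phi^\top\Psi$ on the same histograms differs from $G$ by at most $dn\epsilon$ in operator norm. Since
\[
\frac{d^2n^2\epsilon}{\delta'}=192e\,d^3n^5L^{-20}\le192e\,L^{-7}<1,
\]
that matrix is invertible. Hence $D\ge dn\ge dA(\Lambda,0)$. As $a\le\log L$, the claim again follows from \eqref{eq:Alip}.
\end{proof}

\section{The Optimal Convergence Rate}
Let $E(d,N)$ be the infimum of $\sup_{\bfx,\bfy\in\Delta_d}|K(\bfx,\bfy)-\Phi(\bfx)^\top\Psi(\bfy)|$ over all maps $\Phi,\Psi:\Delta_d\to\R^{dN}$.

\begin{corollary}\label{cor:rate}
For all $d,N\ge2$ we have $N^{-C}e^{-\gamma}\le E(d,N)\le N^Ce^{-\gamma}$, where
\[
\gamma=\begin{cases}\sqrt{2\pi^2N+2\log^2d}-\log d,&\log d\le\pi\sqrt N,\\[2pt]
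\pi\sqrt N,&\log d\ge\pi\sqrt N.\end{cases}
\]
\end{corollary}
\begin{proof}
The number $\gamma$ solves $A(\gamma,a)=N$ and lies in $[\pi\sqrt N,\pi\sqrt{2N}]$. Let $L_\pm=\gamma\pm C_1\log N$, with $C_1$ a large absolute constant. By \eqref{eq:Alip}, for all $N$ above an absolute constant,
\[
A(L_-,a)+CL_-\log L_-\le N<A(L_+,a)-CL_+\log L_+ .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} then give $e^{-L_+}\le E(d,N)\le e^{-L_-}$. The remaining values of $N$ are covered by enlarging $C$, because $E(d,N)$ is at most $1$ and is nonincreasing in $N$.
\end{proof}

In particular, no approximation converges geometrically in the uniform norm, even for $d=2$.

The $\chi^2$ divergence is $\chi^2(\bfx,\bfy)=\frac12\sum_i(x_i-y_i)^2/(x_i+y_i)=1-K(\bfx,\bfy)$. The two theorems also settle the additive embedding problem studied in \cite{AKMVV}.

\begin{corollary}\label{cor:embed}
Let $d\ge2$, $0<\epsilon\le1/10$ and $L=\log(1/\epsilon)$. The least $D$ for which some $F:\Delta_d\to\R^D$ satisfies $\big|\|F(\bfx)-F(\bfy)\|^2-(1-K(\bfx,\bfy))\big|\le\epsilon$ for all $\bfx,\bfy$ is $d\,A(L,\log d)+O(dL\log L)$.
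\end{corollary}
\begin{proof}
For the upper bound, take $F=\Phi/\sqrt2$ with $\Phi$ from Theorem~\ref{thm:upper} at accuracy $\epsilon/2$, and use $K(\bfx,\bfx)=1$. For the lower bound, $1-\|F(\bfx)-F(\bfy)\|^2$ is the inner product of $(2F(\bfx),\,1-\|F(\bfx)\|^2,\,-1)$ and $(F(\bfy),\,1,\,\|F(\bfy)\|^2)$. So Theorem~\ref{thm:lower} applies in dimension $D+2$.
\end{proof}

The Gaussian kernel $\exp(-\beta\|F(\bfx)-F(\bfy)\|^2)$ is then within a factor $e^{\pm\beta\epsilon}$ of $\exp(-\beta\chi^2(\bfx,\bfy))$. Thus the folded map can serve as the first stage of the two-stage scheme in \cite{VVZJ,LLS}.

\subsection{Comparison with the Earlier Series}
Neither series of \cite{LLS} converges uniformly in $d$. The $q$th Chebyshev feature is $2x/(1+x)$ times a polynomial of degree $q$ in $\log x$. At the uniform histogram, for fixed $N$, the features up to index $N$ therefore have squared norm at most a constant times $(\log d)^{2N}/d$. This tends to zero as $d\to\infty$, while $K(\bfx,\bfx)=1$. So the constant in the bound $C/N$ of \cite[Theorem~1]{LLS} cannot be independent of $d$.

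Next, suppose that the direct series, with any list $S$ of $N$ positive parameters, has error at most $\epsilon$ on $\Delta_d$. For $1/d<x\le1$, take a histogram with $\lfloor1/x\rfloor$ bins equal to $x$. These bins carry mass at least $\frac12$. By \eqref{eq:series}, the error on the diagonal is $\sum_ix_iB_S(x_i)^2\ge\frac12B_S(x)^2$. Hence $-2\log|B_S(x)|\ge\log(1/(2\epsilon))$. Integrating with respect to $\log x$ and using \eqref{eq:gint} gives
\[
\pi^2N\ge\log d\cdot\log\frac1{2\epsilon}.
\]
The folded map needs at most $L^2/\pi^2+O(L\log L)$ features per bin for every $d$.

\section{Extension to the Jensen--Shannon Kernel}
The Jensen--Shannon divergence, measured in bits, is $1-\sum_ik_{\rm JS}(x_i,y_i)$, where
\[
k_{\rm JS}(x,y)=\frac{(x+y)\log(x+y)-x\log x-y\log y}{2\log2}.
\]
The numerator vanishes on the axes and has mixed derivative $1/(x+y)$. Therefore
\begin{equation}\label{eq:JS}
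k_{\rm JS}(x,y)=\frac1{2\log2}\int_0^x\!\!\int_0^y\frac{dv\,du}{u+v}
=\frac1{4\log2}\int_0^1\!\!\int_0^1k(ux,vy)\,\frac{dv}v\,\frac{du}u .
\end{equation}
By the first form, $k_{\rm JS}(x,y)=\langle h_{\rm JS}(x),h_{\rm JS}(y)\rangle$, where $h_{\rm JS}(x)\in L^2(0,\infty)$ is the function $\tau\mapsto(2\log2)^{-1/2}\int_0^xe^{-u\tau}du$. Clearly $h_{\rm JS}(0)=0$.

\begin{lemma}\label{lem:JS}
The map $h_{\rm JS}$ satisfies \eqref{eq:sep}.
\end{lemma}
\begin{proof}
Let $n=|S|+1$ and $f(w)=\frac{2w}{w+x}B_S(w)$. The real rational function $f'$ vanishes at infinity and has its poles on the negative axis. So it is the Laplace transform of a real, exponentially decaying function $\psi\in L^2(0,\infty)$. Since $f(0)=0$, we have $\langle\psi,h_{\rm JS}(y)\rangle=f(y)/\sqrt{2\log2}$. This is zero for $y\in S$, and it equals $B_S(x)/\sqrt{2\log2}$ for $y=x$.

On the imaginary axis each factor of $B_S$ has modulus one, so $|B_S'(\mathrm i\omega)|\le\sum_{\xi\in S}2\xi/(\omega^2+\xi^2)\le|S|/|\omega|$. Hence
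\[
|f'(\mathrm i\omega)|\le\frac{2x}{\omega^2+x^2}+\frac{2|S|}{\sqrt{\omega^2+x^2}}\le\frac{2n}{\sqrt{\omega^2+x^2}} .
\]
Plancherel's formula gives $\|\psi\|^2=\frac1{2\pi}\int_\R|f'(\mathrm i\omega)|^2d\omega\le2n^2/x$. By the Cauchy--Schwarz inequality, the squared distance in \eqref{eq:sep} is at least $xB_S(x)^2/(4n^2\log2)$. Finally, $4\log2<3$.
\end{proof}

\begin{theorem}\label{thm:JS}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollaries~\ref{cor:rate} and~\ref{cor:embed} hold with $k_{\rm JS}$ in place of $k$, and with $\phi$ replaced by
\[
\phi_{\rm JS}(x)=\frac1{\sqrt{4\log2}}\int_{e^{-2\Lambda}}^1\phi(ux)\,\frac{du}u .
\]
\end{theorem}
\begin{proof}
Split the last integral in \eqref{eq:JS} into the square $[e^{-2\Lambda},1]^2$ and its complement. The square has measure $4\Lambda^2$ with respect to $du\,dv/(uv)$, and on it we apply Lemma~\ref{lem:scalar}. Since $k(ux,vy)\le\sqrt{uvxy}$, the integral over the complement is at most $8e^{-\Lambda}\sqrt{xy}$. Thus
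\[
|k_{\rm JS}(x,y)-\phi_{\rm JS}(x)^\top\phi_{\rm JS}(y)|\le C\Lambda^6e^{-\Lambda}(x+y+1/d).
\]
The upper bound follows as before, now with $\Lambda=L+6\log L+C_0$. By Lemma~\ref{lem:JS}, the proof of Theorem~\ref{thm:lower} applies unchanged. The corollaries use only the two theorems and the facts $K(\bfx,\bfx)=1$ and $|K|\le1$, which hold here too.
\end{proof}

\section{Conclusion}
For the $\chi^2$ and Jensen--Shannon kernels, uniform error $e^{-L}$ on $d$-bin histograms costs $d\,A(L,\log d)$ features to leading order. A map that treats the bins separately attains this cost. The cost per bin doubles as $d$ grows from a constant to $e^L$, and it stays constant afterwards. The results concern the worst case at high accuracy. We have not optimized the constants in the remainder, and we make no empirical claim about the very short expansions common in recognition systems. The exact order of the remainder, which corresponds to the power of $N$ in Corollary~\ref{cor:rate}, remains open.

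\appendix[Derivation of the Grid Estimate]
We prove \eqref{eq:grid}. From \eqref{eq:g} and the partial fraction expansion of $\tanh$,
\[
\hat g(\omega)=\int_\R g(u)e^{-\mathrm i\omega u}du=4\sum_{q\text{ odd}}\frac1{q^2+\omega^2}=\frac{\pi\tanh(\pi\omega/2)}\omega .
\]
The function $\sum_jg(u+j/n)$ has period $1/n$ and is integrable over a period. Its $l$th Fourier coefficient is $n\hat g(2\pi nl)$, which equals $\pi^2n/2$ for $l=0$ and $\tanh(\pi^2n|l|)/(2|l|)$ otherwise. The function $-\log|2\sin(\pi nu)|$ has the same period, mean zero, and coefficients $1/(2|l|)$ for $l\ne0$. Hence
\[
\sum_{j\in\Z}g(u+j/n)=\frac{\pi^2n}2-\log|2\sin(\pi nu)|-\sum_{l\ge1}\frac{1-\tanh(\pi^2nl)}l\cos(2\pi nlu).
\]
This holds almost everywhere, and by continuity for all $u\notin\frac1n\Z$. The last series has modulus at most $2\sum_{l\ge1}e^{-2\pi^2nl}\le2^{-n}$, which gives \eqref{eq:grid}. For $u\in\frac1n\Z$ the left side of \eqref{eq:grid} is $+\infty$.

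\end{document}
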